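\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Stability of Log-Concavity along the Heat Flow and Convexity Testing in Quasi-Polynomial Time}
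\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when curvature information at typical points forces a measure to be nearly log-concave. For a probability measure $\nu$ supported in a ball of radius $R\ge d+1$ in $\R^d$, we prove that the squared Hellinger distance from the Gaussian convolution $\nu*\gamma_1$ to the log-concave densities is at most $e^{C\log^3R}(\eta+e^{-R^2/2})$. Here $C$ is universal, and $\eta$ is the mean negative curvature of $\nu*\gamma_s$ at $s=1$ plus its integral over $s\ge1$.
We then turn to the convexity testing problem of Rademacher and Vempala. Given a membership oracle and uniform samples for a set of finite positive volume, we decide whether the set is convex or $\eps$-far from convex in relative volume with $\exp(O(\log^3(d/\eps)))$ oracle calls and real operations. The algorithm is adaptive and has two-sided error. The best earlier bound we know of is $(Cd/\eps)^d$. Our bound also holds for testing log-concavity of a density from samples and unnormalized evaluations.
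The proof is an induction on scales. It rests on a transport inequality in convex order, which glues local convex approximations, and on a Poincar\'e inequality, which plays the part of connectedness.
\end{abstract}

\section{Introduction}

A classical theorem of Tietze and Nakajima states that a closed, connected and locally convex subset of $\R^d$ is convex (see \cite{BK10}). Its hypotheses concern every point of the set. In high dimension one can only inspect typical points, and the chord between two typical points usually runs through a region of exponentially small volume. It is therefore unclear whether convexity can be certified at all without exponential effort.

Recently, Le Gouic and Tournus \cite{LGT26} related Poincar\'e inequalities to transport-divergence inequalities by duality. They pointed out that these inequalities measure how well the support of a measure is connected. They also characterized the functions that are almost surely convex by testing them against measures dominated in convex order.

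In this work, we combine quantitative forms of these two ideas into a local-to-global theorem for log-concavity. It tolerates an exceptional set of quasi-polynomially small mass. As a consequence, convexity can be tested in quasi-polynomial time from membership queries and uniform samples.

\subsection{Log-concavity along the heat flow}

Let $\gamma_s$ be the centered Gaussian density with covariance $sI$, and let $B_r$ be the closed ball of radius $r$ centered at the origin. Write $\nu_s=\nu*\gamma_s=e^{-f_s}$. If $X\sim\nu$ and $G$ is an independent standard Gaussian vector, then
\begin{equation}\label{eq:tweedie}
\nabla^2f_s(z)=\frac1s I-\frac1{s^2}\Cov\big(X\mid X+\sqrt s\,G=z\big).
\end{equation}
When $\nu$ is log-concave, every $f_s$ is convex \cite{Pre73,BL76}. We measure the failure of this property on average. The negative part of a symmetric matrix $A$ is denoted by $A_-\succeq0$.

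\begin{definition}[Curvature defect]
For a probability measure $\nu$ on $\R^d$, set
\[
\eta_s=\int\|(\nabla^2f_s)_-\|_{\op}\ud\nu_s,
\qquad
\eta(\nu)=\eta_1+\int_1^\infty\eta_s\ud s .
\]
\end{definition}

If $\nu$ is supported in $B_R$, then \eqref{eq:tweedie} gives $\|(\nabla^2f_s)_-\|_{\op}\le R^2$ for $s\ge1$, and $\eta_s=0$ for $s\ge R^2$. Thus $\eta(\nu)$ hardly sees regions of very small mass, however many chords pass through them.

\subsection{Testing convexity}

We write $|S|$ for the Lebesgue measure of $S$. The following model is due to Rademacher and Vempala \cite{RV04}.

\begin{definition}
A Borel set $S\subset\R^d$ with $0<|S|<\infty$ is \emph{$\eps$-far from convex} if $|S\triangle S_0|\ge\eps|S|$ for every convex set $S_0$. A \emph{membership oracle} tells whether a given point lies in $S$. A \emph{sampling oracle} returns independent uniform points of $S$.
\end{definition}

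In \cite{RV04}, convex sets are distinguished from $\eps$-far sets with $(Cd/\eps)^d$ oracle calls. The same paper shows that the test which checks segments between random points needs exponentially many calls. Blais and Bommireddi \cite{BB20} extended this obstruction to the test based on convex hulls. We are not aware of any earlier subexponential algorithm in this model.

A related problem measures the distance to convexity by the Gaussian measure of the symmetric difference. There, $2^{\tilde O(\sqrt d)}$ samples suffice for fixed $\eps$ \cite{KOS08,CFSS17}; see \cite{CDNSW24} for lower bounds and a survey. In that problem a log-concave reference measure is given in advance. For relative volume there is none, since $S$ may fill an exponentially small part of every ellipsoid that contains it. Constructing a reference measure is our main task.

\subsection{Main results}

Throughout, $C$ denotes a universal constant whose value may change from line to line.

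\begin{theorem}[Stability of log-concavity]\label{thm:main}
Let $\nu$ be a probability measure on $\R^d$ supported in $B_R$, with $R\ge d+1$. There is a log-concave probability density $\mu$ such that
\[
\int\big(\sqrt{\nu_1}-\sqrt\mu\,\big)^2\le e^{C\log^3R}\Big(\eta(\nu)+e^{-R^2/2}\Big).
\]
\end{theorem}

In the next two statements, the cost of an algorithm is the total number of oracle calls, exact operations on real numbers (elementary functions included), and draws of uniform or Gaussian variables.

\begin{theorem}[Testing convexity]\label{thm:test}
Let $0<\eps\le1/2$. There is an adaptive randomized algorithm of cost $\exp(C\log^3(d/\eps))$ with the following property. Given membership and sampling oracles for a Borel set $S\subset\R^d$ with $0<|S|<\infty$, it accepts with probability at least $9/10$ if $S$ is convex, and it rejects with probability at least $9/10$ if $S$ is $\eps$-far from convex.
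\end{theorem}

No regularity, boundedness or position is assumed for $S$.

\begin{corollary}[Testing log-concavity]\label{cor:density}
Let $0<\eps\le1/2$. Suppose that one can evaluate a Borel function $F:\R^d\to[0,\infty)$ with $0<\int F<\infty$, and draw independent samples from $F/\int F$. There is an adaptive randomized algorithm of cost $\exp(C\log^3(d/\eps))$ which, with probability at least $2/3$, accepts if $F$ is log-concave and rejects if $F/\int F$ is at total variation distance at least $\eps$ from every log-concave density.
\end{corollary}

Section~\ref{sec:convex} proves an inequality that glues convex functions. Section~\ref{sec:scale} uses it to pass from log-concave approximations at one scale to an approximation at a slightly larger scale. Section~\ref{sec:flow} iterates this step and proves Theorem~\ref{thm:main}. The algorithms are in Section~\ref{sec:test}.

\section{Convex order and a one-sided Poincar\'e inequality}\label{sec:convex}

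In this section, $\mu=e^{-V}$ is a finite nonzero measure with bounded support. We assume that it is \emph{$t$-strongly log-concave} for some $t>0$, meaning that $V-t|\cdot|^2/2$ is convex with values in $(-\infty,\infty]$. We identify measures with their densities. Matrices carry the Hilbert--Schmidt norm unless stated otherwise.

Let $O$ be the interior of the support of $\mu$. Let $\cC\subset L^2(\mu)$ be the closed cone of functions that agree almost everywhere with a convex function on $O$, and let $\dist_\mu(\cdot,\cC)$ be the $L^2(\mu)$ distance to it. Convex Lipschitz functions on $\R^d$ are dense in $\cC$, as one sees by taking increasing Lipschitz envelopes.

\subsection{Transport inequalities}

The first lemma is known. Its second part is a case of Kolesnikov's estimate \cite[Theorem 3.1]{Kol13}, and we follow his idea of deducing it from the first part.

\begin{lemma}\label{lem:transport}
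Suppose that $\mu$ is a probability measure. Let $\rho$ be a probability density with finite second moment, and let $T$ be the Brenier map from $\rho$ to $\mu$.
\begin{enumerate}
\item If $T'$ is the Brenier map from $\rho$ to a probability measure $\mu'\ll\mu$, then
\[
t\|T-T'\|^2_{L^2(\rho)}\le2\KL(\mu'|\mu).
\]
\item If $\rho=e^{-U}$ and $U-\lambda|\cdot|^2/2$ is Lipschitz for some $\lambda>0$, then $T\in W^{1,2}_{\rm loc}$ and $t\|DT\|_{L^2(\rho)}^2\le\|\nabla U\|^2_{L^2(\rho)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_a=((1-a)T+aT')_\#\rho$ for $0\le a\le1$. Along this generalized geodesic the functional $\int\mu_a\log\mu_a$ is convex \cite[Proposition 9.3.9]{AGS}. Together with the strong convexity of $V$, this gives
\[
0\le\KL(\mu_a|\mu)\le a\KL(\mu'|\mu)-\tfrac t2a(1-a)\|T-T'\|^2_{L^2(\rho)}.
\]
Dividing by $a$ and letting $a\to0$ proves the first claim.

Now let $\rho_a=\rho(\cdot-ae_i)$. The map $T(\cdot+ae_i)$ is the Brenier map from $\rho$ to $T_\#\rho_a$. By the first claim and the data processing inequality,
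\[
t\|T(\cdot+ae_i)-T\|^2_{L^2(\rho)}\le2\KL(\rho_a|\rho)=a^2\int(\partial_iU)^2\ud\rho+o(a^2).
\]
The expansion follows by dominated convergence, since $\nabla U$ grows at most linearly and $\rho$ has Gaussian tails. Let $a\to0$ and sum over $i$.
\end{proof}

We write $\mu'\le_{\rm cx}\mu$ when $\int\varphi\ud\mu'\le\int\varphi\ud\mu$ for all convex $\varphi$. For such a pair, one can choose $\rho$ so that the two parts of Lemma~\ref{lem:transport} combine. The construction adapts the moment measures of \cite{CK15}, in the variational form of \cite{San16}. Their use for integration by parts goes back to \cite{Fat19}, and the link between convex order and maximal correlation appears in \cite{WZ23}.

\begin{lemma}\label{lem:moment}
Let $\mu'\le_{\rm cx}\mu$ be compactly supported probability measures, and let $\lambda>0$. There is a probability density $\rho=e^{-U}$, with $U-\lambda|\cdot|^2/2$ Lipschitz, whose Brenier maps $T,T'$ to $\mu,\mu'$ satisfy
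\[
\|\nabla U-(T-T')\|^2_{L^2(\rho)}\le\lambda d .
\]
\end{lemma}

\begin{proof}
Let $m(\rho,\mu)$ be the maximum of $\E[X\cdot Y]$ over couplings of $\rho$ and $\mu$. By Kantorovich duality, it is the infimum of $\int\varphi^*\ud\rho+\int\varphi\ud\mu$ over convex $\varphi$. Hence $\Phi(\rho)=m(\rho,\mu)-m(\rho,\mu')$ is nonnegative. Moreover $\Phi$ is Lipschitz for $W_1$, and the sublevel sets of $\KL(\cdot|\gamma_{1/\lambda})$ are $W_1$-compact. So $\Phi+\KL(\cdot|\gamma_{1/\lambda})$ has a minimizer $\rho$, which has a density and a finite second moment.

Write $T=\nabla\psi$ and $T'=\nabla\psi'$ with $\psi,\psi'$ convex and Lipschitz on $\R^d$. Let $\xi$ be a smooth compactly supported vector field. By the differentiability of $W_2^2$ at absolutely continuous measures \cite[Theorem 8.13]{Vil03}, the derivative of $\Phi$ when $\rho$ is pushed along the flow of $\xi$ is $\int\xi\cdot(T-T')\ud\rho$. Optimality gives
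\[
\int\big(\xi\cdot(T-T'+\lambda x)-\operatorname{div}\xi\big)\ud\rho=0 .
\]
Thus $\nabla\rho=-\rho\nabla U$ in distributions, with $U=\psi-\psi'+\lambda|x|^2/2$. After adding a constant to $U$, we get $\rho=e^{-U}$. Finally,
\[
d=\int x\cdot\nabla U\ud\rho=\Phi(\rho)+\lambda\int|x|^2\ud\rho ,
\]
so that $\|\lambda x\|^2_{L^2(\rho)}\le\lambda d$.
\end{proof}

\subsection{Transport implies one-sided Poincar\'e}

We now linearize, as in the passage from transport-divergence to Poincar\'e inequalities in \cite{LGT26}. A similar passage is made for the cone of monotone functions in \cite{Fer24}.

\begin{proposition}\label{prop:onesided}
Let $\phi\in C^2(\R^d)$, let $v$ be a $C^1$ vector field, and let $N$ be a continuous field of symmetric matrices. If $\nabla^2\phi\succeq\frac12(Dv+Dv^{\top})-N$, then
\[
\dist_\mu(\phi,\cC)\le t^{-1/2}\|v\|_{L^2(\mu)}+t^{-1}\|N\|_{L^2(\mu)} .
\]
\end{proposition}

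\begin{proof}
By homogeneity we may assume that $\mu$ is a probability measure. Call the right-hand side $b$. Let $\mathcal H$ be the cone of finite sums of functions $-e^V\partial_u^2\chi$, where $u\in\R^d$ and $0\le\chi\in C_c^\infty(O)$. The distributional characterization of convexity says that the polar cone of $\mathcal H$ is $\cC$. By the bipolar theorem, the polar cone of $\cC$ is the closure of $\mathcal H$. Therefore
\[
\dist_\mu(\phi,\cC)=\sup\Big\{\int\phi h\ud\mu:\ h\in\mathcal H,\ \|h\|_{L^2(\mu)}\le1\Big\}.
\]
Fix such an $h$. It is bounded and has mean zero. For small $a>0$, the measure $\mu'=(1+ah)\mu$ is a probability measure with $\mu'\le_{\rm cx}\mu$ and $2\KL(\mu'|\mu)\le a^2+O(a^3)$. Take $\rho,U,T,T'$ from Lemma~\ref{lem:moment}.

The map $T$ is bounded, and $DT$ is symmetric and positive semidefinite. With $w=\nabla\phi-v$, integration by parts gives
\[
\int w(T)\cdot\nabla U\ud\rho=\int\tr\big(Dw(T)\,DT\big)\ud\rho\ge-\|N\|_{L^2(\mu)}\|DT\|_{L^2(\rho)} .
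\]
By the second part of Lemma~\ref{lem:transport} and the Cauchy--Schwarz inequality,
\[
-\int\nabla\phi(T)\cdot\nabla U\ud\rho\le b\sqrt t\,\|\nabla U\|_{L^2(\rho)} .
\]
We replace $\nabla U$ by $T-T'$ and apply Taylor's formula on the support of $\mu$. This yields
\[
a\int\phi h\ud\mu=\int\big(\phi(T')-\phi(T)\big)\ud\rho
\le b\sqrt t\,\|T-T'\|_{L^2(\rho)}+O\big(\|T-T'\|^2_{L^2(\rho)}+\sqrt\lambda\big),
\]
with an implicit constant independent of $a$ and $\lambda$. The first part of Lemma~\ref{lem:transport} gives $t\|T-T'\|_{L^2(\rho)}^2\le a^2+O(a^3)$. Let $\lambda\to0$, divide by $a$, and let $a\to0$.
\end{proof}

\begin{corollary}[Gluing]\label{cor:glue}
Let $(g_z)_{z\in\R^d}$ be a Borel family of uniformly Lipschitz convex functions on $\R^d$ with $\sup_z|g_z(0)|<\infty$, and let $s\ge1/t$. Let $\bar g(y)$ and $\sigma^2(y)$ be the mean and the variance of $g_z(y)$ when $z\sim\gamma_s(\cdot-y)$. Then
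\[
\dist_\mu(\bar g,\cC)^2\le\frac{12}{st}\int\sigma^2\ud\mu .
\]
\end{corollary}

\begin{proof}
After mollifying in $y$, which changes the $g_z$ by a uniformly small amount, we may assume that they are smooth with uniformly bounded derivatives. Set
\begin{align*}
v(y)&=\int g_z(y)\nabla_y\gamma_s(z-y)\ud z=s^{-1/2}\,\E\big[g_{y+\sqrt sG}(y)\,G\big],\\
N(y)&=\int g_z(y)\nabla^2_y\gamma_s(z-y)\ud z=s^{-1}\,\E\big[g_{y+\sqrt sG}(y)\,(GG^\top-I)\big].
\end{align*}
Bessel's inequality gives $|v|^2\le\sigma^2/s$ and $\|N\|^2\le2\sigma^2/s^2$. Differentiating twice,
\[
\nabla^2\bar g=\int\nabla^2g_z\,\gamma_s(z-y)\ud z+Dv+Dv^\top-N\succeq Dv+Dv^\top-N .
\]
Apply Proposition~\ref{prop:onesided} with the vector field $2v$, and use $st\ge1$ and $(2+\sqrt2)^2\le12$.
\end{proof}

\section{From one scale to the next}\label{sec:scale}

We fix $\nu$ as in Theorem~\ref{thm:main}. We may assume that $R$ exceeds a large universal constant, since the theorem is otherwise trivial. Set
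\[
p=\nu_1=e^{-f},\quad\Omega=B_{3R},\quad t_\star=4R^4,\quad K=R^6,\quad L=K^{10},\quad M=K^{11}.
\]
In this section and the next, $a\lesssim b$ means $a\le K^Cb$. Gaussian concentration gives
\[
p(\Omega^c)\le\PP(|G|>2R)\le e^{-R^2/2}.
\]
We also have $\nabla^2f\succeq-R^2I$ on $\R^d$, and $0\le f\le K$ and $|\nabla f|\le5R$ on $B_{4R}$.

For $K^{-1}\le t\le t_\star$ and $\theta\in\R^d$, define the probability density
\[
q=p_{t,\theta}=p\,k,\qquad k(y)=k_{t,\theta}(y)=\frac{e^{\theta\cdot y-t|y|^2/2}}{\int e^{\theta\cdot x-t|x|^2/2}\ud p(x)} .
\]
It is a mixture of Gaussians with centers $(x+\theta)/(1+t)$, where $x\in B_R$. If $q(\Omega)\ge1/2$, one of these centers lies in $\Omega$, so $|\theta|\le13R^5$. Hence
\begin{equation}\label{eq:lip}
q(\Omega)\ge1/2\quad\Longrightarrow\quad f,\ \log k\text{ and }\log q\text{ are $K$-Lipschitz on }B_{4R}.
\end{equation}

Let $\cG$ be the set of convex $L$-Lipschitz functions on $\R^d$ with $|g|\le M$ on $\Omega$. It is convex, and compact for locally uniform convergence. Define
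\[
\cE(g)=\int_\Omega\big(e^{-g/2}-e^{-f/2}\big)^2k,\qquad\cD(t,\theta)=\min_{g\in\cG}\cE(g).
\]
The function $\cD$ is continuous, and taking $g\equiv K$ shows that $\cD\le1$. We will often use that, up to universal factors,
\begin{equation}\label{eq:hel}
\big(e^{-a/2}-e^{-b/2}\big)^2\asymp\min\big(1,(a-b)^2\big)\max\big(e^{-a},e^{-b}\big).
\end{equation}

\subsection{Regularization of convex approximations}

The next lemma brings a convex approximation into the fixed class $\cG$. This keeps the constants from growing during the induction.

\begin{lemma}\label{lem:reg}
Let $g:\Omega\to(-\infty,\infty]$ be convex. Set
\[
A=\{y\in\Omega:|g(y)-f(y)|\le1\},\qquad\hat g(y)=\inf_{x\in\Omega}\big(g(x)+L|x-y|\big),
\]
and let $\mu=e^{-g}k\one_\Omega$ and $\hat\mu=e^{-\hat g}k\one_\Omega$. If $q(A^c)\le1/(10d)$, then $\hat g\in\cG$ and
\begin{equation}\label{eq:thick}
\hat\mu\le Cq+\zeta\quad\text{for some }\zeta\ge0\text{ with }\int\zeta\le C\mu(A^c).
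\end{equation}
In all cases,
\begin{equation}\label{eq:reg}
\cD(t,\theta)\le Cd\,\big(\cE(g)+q(\Omega^c)\big).
\end{equation}
\end{lemma}

\begin{proof}
Assume that $q(A^c)\le1/(10d)$, so that \eqref{eq:lip} applies. Let $A'$ be the set of $y\in A$ such that all the points $y\pm e_i/K$ belong to $A$. Then
\[
q(\Omega\setminus A')\le(1+2ed)\,q(A^c)\le7d\,q(A^c),
\]
and in particular $A'$ is nonempty. For $y\in A'$, we have $g\le g(y)+3$ on the convex hull of the points $y\pm e_i/K$, which contains $y+B_{K^{-2}}$. So $g$ has a subgradient at $y$ of norm at most $3K^2\le L$, and $\hat g=g$ on $A'$.

Fix $y_0\in A'$. The preceding bounds give $g\ge-K^3$ on $\Omega$ and $g\le K+4$ on $y_0+B_{K^{-2}}$. Hence $-K^3\le\hat g\le K+1+6RL$ on $\Omega$, and $\hat g\in\cG$.

Let $\delta=K^{-4}$ and $\Psi(y)=(1-\delta)y+\delta y_0$. Take $x,y\in\Omega$. If $|x-y|>K^{-6}$, then
\[
g(x)+L|x-y|\ge K^4-K^3\ge f(y).
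\]
If $|x-y|\le K^{-6}$, then $\Psi(y)=(1-\delta)x+\delta x'$ for some $x'\in y_0+B_{K^{-2}}$, and so
\[
g(\Psi(y))\le(1-\delta)g(x)+\delta(K+4)\le g(x)+1 .
\]
Therefore $\hat g\ge\min(f,\,g\circ\Psi-1)$ on $\Omega$. Since $|\Psi(y)-y|\le1/K$, we obtain on $\Omega$
\[
\hat\mu\le q+e^2\mu\circ\Psi\le(1+e^4)q+e^2(\mu\one_{A^c})\circ\Psi .
\]
As $(1-\delta)^{-d}\le2$, this proves \eqref{eq:thick}.

By \eqref{eq:hel}, $(\mu+q)(\Omega\setminus A)\le C\cE(g)$. Now \eqref{eq:reg} follows from $\cE(\hat g)\le\cE(g)+(\hat\mu+q)(\Omega\setminus A')$. If $q(A^c)>1/(10d)$, then \eqref{eq:reg} holds because $\cD\le1$.
\end{proof}

\subsection{Local approximations and Poincar\'e imply global approximation}

Set $\kappa=\log(1+2M)$ and $\Lambda=360\kappa$. Both are of order $\log R$.

\begin{proposition}\label{prop:gap}
There is a universal constant $c_0\ge31$ with the following property. Let $K^{-1}\le t\le t_\star$, $q=p_{t,\theta}$ and $0<\beta\le K^{-c_0}$. Assume that
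\begin{enumerate}
\item[(i)] $q(\Omega^c)\le\beta$;
\item[(ii)] $\Var_q(\phi)\le2K\int|\nabla\phi|^2\ud q+\beta$ for every Lipschitz $\phi:\R^d\to[0,1]$;
\item[(iii)] for some $s\ge\Lambda/t$ and some Borel family $(g_z)$ in $\cG$,
\[
\int_{\R^d}\int_\Omega\big(e^{-g_z(y)/2}-e^{-f(y)/2}\big)^2k(y)\,\gamma_s(z-y)\ud y\ud z\le\beta .
\]
\end{enumerate}
If $\cD(t,\theta)\le K^{-30}$, then $\cD(t,\theta)\le K^{c_0-31}\beta$.
\end{proposition}

The bound is linear in $\beta$, which will allow us to iterate it. We obtain the approximation $\mu$ by minimizing a relative entropy. Gluing shows that $\mu$ is close to $q$ where $\mu$ has mass. The Poincar\'e inequality then shows that $\mu$ misses almost none of $q$.

\begin{proof}
The exponents hidden in $\lesssim$ will not depend on $c_0$. By taking $c_0$ large, we may therefore assume that each quantity shown to be $\lesssim\beta$ is at most $K^{-30}$. For fixed $y$, let $\E_z$ denote the expectation over $z\sim\gamma_s(\cdot-y)$. Set $\bar g(y)=\E_zg_z(y)$ and $\bar q=e^{-\bar g}k\one_\Omega$. Since $|g_z-f|\le2M$ on $\Omega$, (iii) and \eqref{eq:hel} give
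\begin{equation}\label{eq:local}
\int_\Omega(\bar g-f)^2\ud q\le\int_\Omega\E_z(g_z-f)^2\ud q\lesssim\beta .
\end{equation}

\medskip\noindent\textbf{Step 1: a variational problem.}
Let $j(r)=r\log r-r\ge-1$. For convex $g:\Omega\to(-\infty,\infty]$, set
\[
J(g)=\int j\big(e^{\bar g-g}\big)\ud\bar q=\int_\Omega(\bar g-g-1)\,e^{-g}k .
\]
Take $g_0\in\cG$ with $\cE(g_0)\le K^{-30}$. Then $\int_\Omega|e^{-g_0}k-q|\le3K^{-15}$, and $\int_\Omega|g_0-f|\ud q\le CMK^{-15}$ by \eqref{eq:hel}. With (i) and \eqref{eq:local}, this gives
\[
J(g_0)\le\int_\Omega(\bar g-g_0-1)\ud q+3(2M+1)K^{-15}\le-1+K^{-3}.
\]

Along a minimizing sequence for $J$, the functions $e^{-g}$ are uniformly integrable because $j$ is superlinear. Their integrals stay away from zero by Jensen's inequality. Log-concave densities that converge weakly to a density converge almost everywhere, and the limit is log-concave \cite[Proposition 2]{CS10}. By Fatou's lemma, $J$ has a minimizer $g$. Set
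\[
\mu=e^{-g}k\one_\Omega,\qquad w=f-g,\qquad w_z=g_z-g,\qquad\bar w=\bar g-g .
\]
The measure $\mu$ is $t$-strongly log-concave, and $\mu=e^wq$ on $\Omega$.

Adding constants to $g$ shows that $\int\bar w\ud\mu=0$. Hence
\begin{equation}\label{eq:mass}
\mu(\Omega)=-J(g)\ge1-K^{-3}.
\end{equation}
For a convex Lipschitz function $g_1$, differentiate $J((1-a)g+ag_1)$ at $a=0^+$. This is legitimate since $g$ is bounded below and $\Omega$ is bounded. We obtain $\int\bar w\,(g_1-g)\ud\mu\le0$, that is, $\int\bar w^2\ud\mu\le\int\bar w\,(\bar g-g_1)\ud\mu$. Therefore
\begin{equation}\label{eq:proj}
\|\bar w\|_{L^2(\mu)}\le\dist_\mu(\bar g,\cC).
\end{equation}

\medskip\noindent\textbf{Step 2: $\mu$ is close to $q$ where $\mu$ has mass.}
Where $\mu$ is much larger than $q$, the functions $g_z$ need not agree with each other. We reduce their disagreement by averaging in $z$. Let $s'=s/\kappa$ and
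\[
g'_{z'}=\int g_z\,\gamma_{s-s'}(z-z')\ud z\in\cG .
\]
When $z'\sim\gamma_{s'}(\cdot-y)$, the mean of $g'_{z'}(y)$ is still $\bar g(y)$. Let $\sigma^2(y)$ be its variance. Since $s't\ge360$, Corollary~\ref{cor:glue} and \eqref{eq:proj} give
\begin{equation}\label{eq:absorb}
\int\bar w^2\ud\mu\le\frac1{30}\int\sigma^2\ud\mu .
\end{equation}
On $\{w\le2\}$, we use $\mu\le e^2q$ and $\sigma^2\le\E_z(g_z-f)^2$. By \eqref{eq:local}, this set contributes $\lesssim\beta$ to the right-hand side.

On $\{w>2\}$, write $w_z=a_z-b_z$ with $a_z=\max(w_z,1)$ and $b_z=(1-w_z)_+$. If $b_z>0$, then $f-g_z>1$, and so
\[
b_z^2\,\mu\le Ce^{-w_z}\mu=Ce^{-g_z}k\le C\big(e^{-g_z/2}-e^{-f/2}\big)^2k .
\]
By (iii),
\begin{equation}\label{eq:b}
\int_{\{w>2\}}\E_zb_z^2\ud\mu\le C\beta .
\end{equation}
Fix $y$ and let $\bar a=\E_za_z\ge1$. The oscillation of $z\mapsto a_z$ is at most $2M$, so $a_z\le(1+2M)\bar a=e^\kappa\bar a$. In the variables $(z-y)/\sqrt s$ and $(z'-y)/\sqrt{s'}$, our averaging is the Gaussian noise operator $P$ with correlation $\kappa^{-1/2}$. Nelson's hypercontractive inequality \cite{Nel73} gives
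\[
\|Pa\|_2\le\|a\|_{1+1/\kappa}\le(\sup a)^{1/(\kappa+1)}\,\bar a^{\kappa/(\kappa+1)}\le e\,\bar a .
\]
Since $\bar a=\bar w+\E_zb_z$, it follows that
\[
\sigma^2\le\|Pa-Pb\|_2^2\le\big(e|\bar w|+(1+e)\|b\|_2\big)^2\le15\,\bar w^2+28\,\E_zb_z^2 .
\]
The first term is absorbed in \eqref{eq:absorb}, and the second is controlled by \eqref{eq:b}. Thus
\begin{equation}\label{eq:wbar}
\int\bar w^2\ud\mu\lesssim\beta .
\end{equation}
On $\{w>2\}$, we have $1\le\bar a^2\le2\bar w^2+2\E_zb_z^2$. On $\{w\le2\}$, we have $w^2\le2\bar w^2+2(\bar g-f)^2$ and $\mu\le e^2q$. Hence
\begin{equation}\label{eq:inner}
\int\min(1,w^2)\ud\mu\lesssim\beta .
\end{equation}
Let $A=\{y\in\Omega:|w(y)|\le1\}$. Then $\mu(A^c)\lesssim\beta$, and by \eqref{eq:mass} and \eqref{eq:inner},
\[
q(A)=\int_Ae^{-w}\ud\mu\ge\mu(A)-\int_A|w|\ud\mu\ge1-K^{-2}.
\]

\medskip\noindent\textbf{Step 3: the boundary layer of $A$ is small.}
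Lemma~\ref{lem:reg} applies to $g$. It provides a $t$-strongly log-concave measure $\hat\mu\le Cq+\zeta$ with $\int\zeta\lesssim\beta$. Apply Corollary~\ref{cor:glue} to $\hat\mu$ and $(g_z)$. The variance of $g_z(y)$ is at most $\E_z(g_z-f)^2$, and at most $M^2$ on $\Omega$. By \eqref{eq:local}, there is a convex Lipschitz function $g_1$ with
\[
\int(\bar g-g_1)^2\ud\hat\mu\lesssim\beta .
\]
We compare $g$ with the convex function $g_2=\max(g_1,\hat g-4)$. Let $\ell=\bar g-g_2$ and $\omega=e^{\bar g-\hat g+4}$, so that
\[
\ell=\min(\bar g-g_1,\log\omega),\qquad\omega\bar q=e^4\hat\mu .
\]
Where $\omega<1$, we have $j(e^\ell)\le0$. Where $\omega\ge1$, we have $|\ell|\le|\bar g-g_1|$ and
\[
j(e^\ell)+1=\int_0^\ell xe^x\ud x\le\tfrac12\,\omega\,(\bar g-g_1)^2 .
\]
Consequently $J(g_2)\le-\bar q(\omega\ge1)+K^C\beta$.

Let $A^+=\{y\in\Omega:\dist(y,A)\le1/L\}$ and $H=\{y\in\Omega:|\bar g(y)-f(y)|\le1\}$. On $A^+$ we have $\hat g\le f+3$, so $\omega\ge1$ on $A^+\cap H$. Thus
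\[
J(g_2)\le-\bar q(A^+\cap H)+K^C\beta .
\]
By \eqref{eq:local}, $q(\Omega\setminus H)\lesssim\beta$, and hence $\mu(\Omega\setminus(A\cap H))\lesssim\beta$. Using $j\ge-1$ and \eqref{eq:wbar}, we get
\[
J(g)\ge-\bar q(A\cap H)-\int_{\Omega\setminus(A\cap H)}(2+\bar w^2)\ud\mu\ge-\bar q(A\cap H)-K^C\beta .
\]
Since $J(g)\le J(g_2)$ and $q\le e\bar q$ on $H$, we conclude that $q(A^+\setminus A)\lesssim\beta$.

\medskip\noindent\textbf{Step 4: conclusion.}
Apply (ii) to $\phi=(1-L\dist(\cdot,A))_+$. This gives
\[
q(A)\,q(\Omega\setminus A^+)\le\Var_q(\phi)\le2KL^2\big(q(A^+\setminus A)+q(\Omega^c)\big)+\beta\lesssim\beta .
\]
So $q(A^c)\lesssim\beta$. By \eqref{eq:hel} and \eqref{eq:inner},
\[
\cE(g)\le C\int_Aw^2\ud\mu+(\mu+q)(A^c)\lesssim\beta .
\]
Finally \eqref{eq:reg} gives $\cD(t,\theta)\lesssim\beta$, which is the claim when $c_0$ is large enough.
\end{proof}

\section{Stability of log-concavity}\label{sec:flow}

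The hypotheses of Proposition~\ref{prop:gap} will come from Eldan's stochastic localization \cite{Eld13}, in its Bayesian form \cite{KP23}. Let $\pi$ be either $p$ or a compactly supported probability measure. Let $Y\sim\pi$, let $(W_t)$ be an independent Brownian motion, and set $\theta_t=tY+W_t$. Write $\cF_t$ for the filtration of $(\theta_t)$. The law of $Y$ given $\cF_t$ is
\[
\pi_t(\mathrm dy)\propto e^{\theta_t\cdot y-t|y|^2/2}\,\pi(\mathrm dy).
\]
For bounded $\phi$, the process $\int\phi\ud\pi_t$ is a continuous martingale whose quadratic variation has derivative $|\Cov_{\pi_t}(\phi,y)|^2$.

\subsection{Small curvature defect implies Poincar\'e}

The next lemma is the conservation of variance of \cite{CE22}, with an error term.

\begin{lemma}\label{lem:variance}
Let $\delta_t=(\|\Cov(\pi_t)\|_{\op}-1/t)_+$. For $0<u\le u'$ and bounded $\phi$,
\[
u\Var_{\pi_u}(\phi)\le\E\Big[u'\Var_{\pi_{u'}}(\phi)+\int_u^{u'}t\,\delta_t\Var_{\pi_t}(\phi)\ud t\ \Big|\ \theta_u\Big].
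\]
\end{lemma}

\begin{proof}
Let $h(t)=\E[\Var_{\pi_t}(\phi)\mid\theta_u]$ for $t\ge u$. By the Cauchy--Schwarz inequality,
\[
h'(t)=-\E\big[|\Cov_{\pi_t}(\phi,y)|^2\mid\theta_u\big]\ge-\frac{h(t)}t-\E\big[\delta_t\Var_{\pi_t}(\phi)\mid\theta_u\big].
\]
Integrate the resulting bound on $(t\,h(t))'$.
\end{proof}

For the rest of this section, take $\pi=p$, so that $\pi_t=p_{t,\theta_t}$. Set
\[
\Theta=K\int_{1/K}^{t_\star}t\,\delta_t\ud t .
\]
The measure $\pi_{t_\star}$ is $(t_\star/2)$-strongly log-concave. Hence $\Var_{\pi_{t_\star}}(\phi)\le\frac2{t_\star}\int|\nabla\phi|^2\ud\pi_{t_\star}$ by \cite{BL76}. Fix $u\in[K^{-1},t_\star]$. By Lemma~\ref{lem:variance} and the Markov property, almost surely, all Lipschitz $\phi:\R^d\to[0,1]$ satisfy
\begin{equation}\label{eq:poincare}
\Var_{\pi_u}(\phi)\le2K\int|\nabla\phi|^2\ud\pi_u+\E[\Theta\mid\cF_u].
\end{equation}
The vector $\theta_t/t$ has law $p*\gamma_{1/t}=\nu_{1+1/t}$. Formula \eqref{eq:tweedie}, applied to $p$, gives $t^2\,\E\delta_t=\eta_{1+1/t}$. Therefore
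\begin{equation}\label{eq:theta}
\E\Theta=K\int_{1/K}^{t_\star}\eta_{1+1/t}\frac{\mathrm dt}t\le Kt_\star\int_1^\infty\eta_s\ud s .
\end{equation}

\subsection{Induction on scales}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\cD_t=\cD(t,\theta_t)$ and $\alpha=\eta(\nu)+e^{-R^2/2}$.

\medskip\noindent\textbf{The smallest scale.}
Let $q=\pi_{t_\star}$ and $z=\theta_{t_\star}/t_\star$, and set
\[
\beta=\int\|(\nabla^2f)_-\|^2\ud q+q(\Omega^c)+q\big(|y-z|>1/R\big).
\]
Since $Y-z$ has the law of $G/(2R^2)$, we have $\E\beta\le dR^2\eta_1+2e^{-R^2/2}$. We claim that $\cD_{t_\star}\le Cd\beta$. If $z\notin B_{4R}$, then $\beta\ge1$ and there is nothing to prove.

Otherwise, apply Proposition~\ref{prop:onesided} to the measure $q\one_\Omega$, with $\phi=f$, $v=0$ and $N=(\nabla^2f)_-$. It gives a convex function $g_1$ with $\int_\Omega(f-g_1)^2\ud q\le\beta$. Set
\[
g_0(y)=f(z)+5R|y-z|-10,\qquad g=\max(g_0,g_1).
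\]
On $\Omega$ we have $g\ge g_0\ge f-10$. If moreover $|y-z|\le1/R$, then $g_0\le f$, and so $|g-f|\le|g_1-f|$. By \eqref{eq:hel}, $\cE(g)\le C\beta$, and \eqref{eq:reg} proves the claim. Thus $\E\cD_{t_\star}\lesssim\alpha$.

\medskip\noindent\textbf{The induction step.}
Let $K^{-1}\le t<t'\le t_\star$ with $t'\le(1+1/\Lambda)t$. Consider the martingale
\[
\beta_u=\E\big[\cD_{t'}+\one_{\{Y\notin\Omega\}}+\Theta\mid\cF_u\big],\qquad t\le u\le t'.
\]
By \eqref{eq:theta}, $\E\beta_t\lesssim\E\cD_{t'}+\alpha$.

Fix $u\in[t,t')$. Almost surely, $\pi_u$ satisfies (i) and (ii) of Proposition~\ref{prop:gap} with $\beta=\beta_u$, by \eqref{eq:poincare}. To check (iii), let $s=1/(t'-u)\ge\Lambda/u$ and $Z=s(\theta_{t'}-\theta_u)$. Given $\cF_u$, the pair $(Y,Z)$ has density $\pi_u(y)\gamma_s(z-y)$. Bayes' formula reads
\[
k_{u,\theta_u}(y)\,\gamma_s(z-y)=k_{t',\theta_u+z/s}(y)\,(\pi_u*\gamma_s)(z).
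\]
Let $g_z\in\cG$ be a Borel choice of minimizer for $\cD(t',\theta_u+z/s)$. The double integral in (iii) then equals $\E[\cD_{t'}\mid\cF_u]\le\beta_u$.

Consider the event $\{\sup_u\beta_u\le K^{-c_0}\}$. On this event, Proposition~\ref{prop:gap} shows that, almost surely, $\cD_u\notin(K^{-31},K^{-30})$ for every rational $u\in[t,t')$. The path $u\mapsto\cD_u$ is continuous, and $\cD_{t'}\le\beta_{t'}\le K^{-31}$. It cannot cross this interval, so $\cD_t\le K^{-31}$. One more application of Proposition~\ref{prop:gap} gives $\cD_t\le K^{c_0}\beta_t$.

By Doob's inequality, the complementary event has probability at most $K^{c_0}\E\beta_t$. Since $\cD_t\le1$, we obtain
\[
\E\cD_t\le2K^{c_0}\,\E\beta_t\lesssim\E\cD_{t'}+\alpha .
\]
It takes $O(\Lambda\log K)=O(\log^2R)$ such steps to go from $t_\star$ to $1/K$. Hence
\[
\E\cD_{1/K}\le e^{C\log^3R}\alpha .
\]

\medskip\noindent\textbf{The largest scale.}
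With probability at least $1/2$, we have $|Y|\le3R$ and $|W_{1/K}|\le2R/\sqrt K$, which imply $|\theta_{1/K}|\le1/R$. So there is $\theta\in B_{1/R}$ with $\cD(1/K,\theta)\le2\E\cD_{1/K}$. Since $\int e^{\theta\cdot x}\ud p\le e^{R|\theta|+|\theta|^2/2}$, we have $k_{1/K,\theta}\ge e^{-5}$ on $\Omega$. For the corresponding minimizer $g$,
\[
\int\big(e^{-g/2}\one_\Omega-\sqrt p\big)^2\le2e^5\,\E\cD_{1/K}+p(\Omega^c)\le e^{C\log^3R}\alpha .
\]
Normalizing $e^{-g}\one_\Omega$ multiplies the left-hand side by at most $4$.
\end{proof}

\begin{remark}
The times $s>1$ cannot be left out of $\eta(\nu)$. For $\nu=\frac12(\delta_{-R}+\delta_R)$ on the line, $f_1''(y)=1-R^2/\cosh^2(Ry)$ is negative only when $|y|\le1$. Thus $\eta_1\le R^2e^{-(R-1)^2/2}$, although $\nu_1$ is far from log-concave for large $R$. The proof uses the later times only through the Poincar\'e inequality \eqref{eq:poincare}.
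\end{remark}

\section{Testing convexity}\label{sec:test}

By \eqref{eq:tweedie} and Theorem~\ref{thm:main}, it suffices to bound conditional covariances. For a non-convex set we do not know how to estimate them, since a random walk may fail to mix. We therefore use a statistic whose mean bounds the covariance from above for every set, and which is accurate for convex sets.

We use two known facts about a convex body $S$.
\begin{enumerate}
\item[(a)] From polynomially many uniform samples, one can compute in polynomial time an affine bijection that maps $S$ to a set between $B_{1/2}$ and $B_{4d}$, with probability at least $0.99$. One normalizes the empirical mean and covariance \cite{KLS95,KLS97}.
\item[(b)] Suppose that $B_1\subset S\subset B_R$, $s\ge1$ and $|z|\le4R^2$. The density proportional to $\gamma_s(\cdot-z)\one_S$ can be sampled within total variation distance $\tau$ from membership queries, at a cost polynomial in $d$, $R$ and $1/\tau$ \cite{LV06}.
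\end{enumerate}

\subsection{The algorithm}

Let $C_1$ be a large universal constant, and let $C_2$ be a universal constant that is large in terms of $C_1$. Set
\[
r=C_2d^2/\eps,\qquad R=8dr,\qquad\delta=e^{-C_1\log^3R},\qquad n=\lceil R^7/\delta^2\rceil .
\]

\noindent\textbf{Step 1: rounding.}
Apply the map from (a), followed by multiplication by $2r$. For any $S$ this map is almost surely a bijection. From now on, reject whenever the sampling oracle returns a point outside $B_R$, and treat all points outside $B_R$ as non-members.

\medskip\noindent\textbf{Step 2: noise stability.}
Draw $\lceil100/\eps\rceil$ independent pairs $(X,G)$, with $X$ uniform on $S$ and $G$ standard Gaussian. Reject if $X+G\notin S$ for one of them.

\medskip\noindent\textbf{Step 3: curvature.}
Run $n$ independent copies of the following trial.
\begin{enumerate}
\item With probability $1/2$ take $s=1$, and otherwise take $s$ uniform on $[1,R^2]$. Draw $X_0$ uniformly from $S$ and set $Z=X_0+\sqrt s\,G$.
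\item Run the sampler (b) $n$ times with $z=Z$ and $\tau=n^{-2}$. Stop each run at the cost guaranteed for convex sets, and replace a missing output, or one outside $B_R$, by $0$. Let $a$ be the average output. If $|Z|>4R^2$, simply set $a=0$.
\item Given $X_i$, set $Y_i=X_i+(Z-X_i)/s+\sqrt{1-1/s}\,G_i$, with a fresh Gaussian vector $G_i$. Draw $n^3$ independent points from $\gamma_1(\cdot-Y_i)$. Let $X_{i+1}$ be the first of them that lies in $S$, or $X_i$ if there is none.
\item Compute
\[
Q=\frac1n\sum_{i=0}^{n-1}(X_i-a)(X_i-a)^\top,\qquad\Delta=(\|Q\|_{\op}-s)_+\in[0,4R^2].
\]
\end{enumerate}
Accept if and only if the average of the $n$ values of $\Delta$ is at most $\delta/2$.

\medskip
The chain $(X_i)$ is the proximal sampler of \cite{LST21,CCSW22}, with capped rejection sampling as in \cite{KVZ24}. It is enough to compute $\Delta$ within $\delta/8$. The total cost is polynomial in $n$, hence at most $\exp(C\log^3(d/\eps))$. By Hoeffding's inequality, with probability at least $0.99$, Step 3 rejects if $\E\Delta\ge\delta$ and accepts if $\E\Delta\le\delta/4$.

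One observation is common to both cases. Suppose that $S\subset B_R$, and let $\nu$ be uniform on $S$. Let $\nu^{s,Z}$ be the law of $X_0$ given $(s,Z)$, with mean $m$ and covariance $\Gamma$. If $X_i\sim\nu^{s,Z}$, then $(X_i,Y_i,Z)$ is distributed as a Brownian motion started from $\nu$ and observed at times $0,1,s$. So the law of $X_i$ given $(Y_i,Z)$ is proportional to $\gamma_1(\cdot-Y_i)\one_S$. The update either resamples from this law or keeps $X_i$, with a probability that depends only on $Y_i$. It therefore preserves $\nu^{s,Z}$. Since $a$ is conditionally independent of the chain given $(s,Z)$,
\begin{equation}\label{eq:Q}
\E[Q\mid s,Z,a]=\Gamma+(m-a)(m-a)^\top .
\end{equation}

\subsection{Far sets are rejected}

\begin{proposition}\label{prop:sound}
If $S$ is $\eps$-far from convex, the algorithm rejects with probability at least $9/10$.
\end{proposition}

\begin{proof}
Condition on the map of Step 1, which preserves the hypothesis. If $|S\setminus B_R|>\eps|S|/2$, then a sample of Step 2 falls outside $B_R$ with probability at least $0.99$. Otherwise $S\cap B_R$ is $(\eps/2)$-far from convex. Conditionally on all samples falling in $B_R$, the algorithm runs exactly as it would on $S\cap B_R$. So we may assume that $S\subset B_R$ and that $S$ is $(\eps/2)$-far from convex.

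If $\PP(X+G\notin S)\ge\eps/20$, then Step 2 rejects with probability at least $0.99$. Assume the contrary. Since $\nu_1\le1/|S|$, we have
\[
\|\nu-\nu_1\|_{L^1}=2\,\PP(X+G\notin S)\le\eps/10 .
\]
Let $\mu$ be any log-concave density. The set $S_0=\{\mu>1/(2|S|)\}$ is convex, so
\[
\|\nu-\mu\|_{L^1}\ge\frac{|S\triangle S_0|}{2|S|}\ge\frac\eps4 .
\]
It follows that $\|\sqrt{\nu_1}-\sqrt\mu\|_{L^2}\ge\frac12\|\nu_1-\mu\|_{L^1}\ge\eps/20$. As $1/\eps\le R$, Theorem~\ref{thm:main} gives $\eta(\nu)\ge2R^2\delta$ for our choice of $C_1$ and $C_2$.

By \eqref{eq:Q}, Jensen's inequality and \eqref{eq:tweedie},
\[
\E[\Delta\mid s,Z,a]\ge(\|\Gamma\|_{\op}-s)_+=s^2\|(\nabla^2f_s(Z))_-\|_{\op}.
\]
Since $s\ge1$, we get $\E\Delta\ge\eta(\nu)/(2R^2)\ge\delta$.
\end{proof}

\subsection{Convex sets are accepted}

\begin{proposition}\label{prop:complete}
If $S$ is convex, the algorithm accepts with probability at least $9/10$.
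\end{proposition}

\begin{proof}
With probability at least $0.99$, we have $B_r\subset S\subset B_R$ after Step 1. Assume this. For $|x|\le r$, convexity gives $(1-|x|/r)S+x\subset S$. Hence $\PP(X+G\notin S)\le d\,\E|G|/r\le\eps/C_2$, and Step 2 is passed with probability at least $0.99$. It remains to show that $\E\Delta\le\delta/4$.

\medskip\noindent\textbf{The cap is rarely reached.}
Let $h(y)=\PP(y+G\in S)$. Each $Y_i$ has density $h/|S|$. We have $h(y)\le e^{-\dist(y,S)^2/2}$, by a separating hyperplane. Also $|S+B_u|\le(1+u/r)^d|S|\le e^u|S|$ for $u\ge0$. Thus
\[
\int\sqrt h\le\int_0^\infty\frac u2e^{-u^2/4}\,|S+B_u|\ud u\le C|S| .
\]
The probability that all $n^3$ points miss $S$ at a given step is
\[
\E\big(1-h(Y_i)\big)^{n^3}\le\E\big(n^3h(Y_i)\big)^{-1/2}\le Cn^{-3/2}.
\]
So, outside an event of probability $Cn^{-1/2}$, the chain coincides with the chain that has no cap. Let $Q'$ be the statistic of that chain. It also satisfies \eqref{eq:Q}.

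\medskip\noindent\textbf{The chain without cap mixes.}
Since $S$ is convex, the localization $\pi_t$ of $\pi=\nu$ is $t$-strongly log-concave. By \cite{BL76}, $\delta_t=0$ and $\|\Gamma\|_{\op}\le s$. Lemma~\ref{lem:variance} with $u=1/s$ and $u'=1$ gives, for bounded $\phi$,
\[
\E\big[\Var(\phi(X_0)\mid Y_0,Z,s)\mid s,Z\big]\ge\frac1s\Var_{\nu^{s,Z}}(\phi).
\]
The left-hand side is the Dirichlet form of the chain without cap. Its transition operator is self-adjoint and positive semidefinite, so its spectrum on centered functions lies in $[0,1-1/s]$. The average of $\phi$ over $n$ stationary steps therefore has variance at most $2s\Var_{\nu^{s,Z}}(\phi)/n$. Summing over the entries of $Q'$ gives
\[
\E\big\|Q'-\E[Q'\mid s,Z,a]\big\|^2\le32R^6/n .
\]

\medskip\noindent\textbf{Conclusion.}
We have $\PP(|Z|>4R^2)\le e^{-R^2/2}$. Hence (b) gives $\E|a-m|^2\le CR^2(n^{-1}+e^{-R^2/2})$. Combining these bounds with \eqref{eq:Q} and $\|\Gamma\|_{\op}\le s$, we find
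\[
\E\Delta\le CR^3\big(n^{-1/2}+e^{-R^2/2}\big)\le\delta/4,
\]
because $R\ge C_2$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Combine Propositions~\ref{prop:sound} and~\ref{prop:complete} with the cost bound above.
\end{proof}

\subsection{Log-concave densities}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
Let $\pi=F/\int F$ and $m=\lceil(10^5d/\eps)^2\rceil$. Draw $X_0\sim\pi$, and set $\ell=\log(F/F(X_0))$ and
\[
S=\big\{(x,u)\in\R^d\times\R^m:\ \|u\|_\infty<1+\ell(x)/m\big\}.
\]
This set has finite volume, and a membership query costs one evaluation of $F$. To sample from $S$, draw $X\sim\pi$, keep it with probability $\omega(X)$, where $\omega=(1+\ell/m)_+^me^{-\ell}\le1$, and draw $u$ uniformly in the fiber. The algorithm first makes $\lceil100/\eps\rceil$ such attempts and rejects if one fails. It then runs Theorem~\ref{thm:test} on $S$ with parameter $\eps/4$.

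Suppose that $F$ is log-concave. Then $S$ is convex. Moreover $\E\log(\sup F/F(X))\le d$ \cite{BM11}, so $\E|\ell(X)|\le2d$. The bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ implies $1-\omega\le|\ell|/\sqrt m$. All the initial attempts therefore succeed with probability at least $0.99$.

Now let $F$ be arbitrary, and fix $X_0$. If an attempt fails with probability more than $\eps/4$, the algorithm rejects with probability at least $0.99$. Otherwise the first marginal of the uniform law on $S$ is within $\eps/4$ of $\pi$ in total variation. If in addition $|S\triangle S_0|<\eps|S|/4$ for a convex set $S_0$, then $\pi$ is within $\eps/2$ of the first marginal of the uniform law on $S_0$, which is log-concave \cite{Pre73}. So $S$ is $(\eps/4)$-far from convex whenever $\pi$ is $\eps$-far from log-concave.

Finally, we reject if the number of attempts exceeds $100$ times the number of samples required. When an attempt fails with probability at most $\eps/4$, this has probability at most $0.02$ by Markov's inequality. The total error is below $1/3$. The cost is as claimed, since $d+m$ is polynomial in $d/\eps$.
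\end{proof}

\section{Conclusion}

For a measure supported in a ball of radius $R\ge d+1$, the curvature seen at typical points of the heat flow controls the distance from its unit-variance smoothing to the log-concave class, up to a factor $e^{C\log^3R}$ and an exponentially small error. This brings the cost of testing convexity in relative volume, with membership queries and uniform samples, from exponential down to quasi-polynomial.

We have not obtained a polynomial bound. The loss comes from $O(\log^2R)$ changes of scale, each of which costs a power of $R$. Section~\ref{sec:test} is polynomial in the constant of Theorem~\ref{thm:main}, so replacing $e^{C\log^3R}$ by $R^C$ there would give a polynomial-time test.

\end{document}
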